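# On a Short Proof of the Convergence of Natural Policy Gradient for Average-Reward MDPs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Murthy and Srikant showed that tabular Natural Policy Gradient (NPG), with exact value functions and any constant step size, converges at rate $O(1/T)$ in average-reward MDPs. We derive their bound from a single identity: the one-step decrease of a time-weighted Lyapunov function is a nonnegative combination of Kullback-Leibler (KL) divergences. The proof needs no policy improvement lemma, no three-point lemma, and no passage from the average of the iterates' rewards to the last one. It also lowers the mismatch constant from $1/\Delta$ to $1/\Delta-1$, which is the smallest value valid for all $T$.**

## I. Introduction

Natural Policy Gradient (NPG) [2] is a basic method for policy optimization in Markov decision processes (MDPs). In the tabular setting, it multiplies the probability of each action by an exponential of its advantage and then renormalizes. For the average reward $J^\pi$, Murthy and Srikant [1, Theorem 4] proved that the iterates satisfy

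$$J^{\pi^*}-J^{\pi_T}\le \frac{W(\pi_0)-W(\pi_T)}{\beta T}+\frac{J^{\pi_T}-J^{\pi_0}}{\Delta T}. \tag{1}$$

Here $\beta$ is the step size, $W$ is a weighted KL divergence from the optimal policy $\pi^*$, and $\Delta$ compares the stationary distributions of other policies with that of $\pi^*$.

The proofs known to us of (1) and its relatives have three stages. They first show that the rewards $J^{\pi_k}$ increase. They then bound the sum of the optimality gaps. Finally, they combine the two facts to bound the last gap.

In this paper, one computation replaces the three stages. We give the $k$th gap a weight that grows by one at each iteration, and we compute the drift of the resulting Lyapunov function exactly. The sign of the drift can be read off the formula, and (1) is the statement that the function is no larger at time $T$ than at time $0$.

### A. Related Work

The function $W$ comes from the expert-advice analysis of MDPs in [3]. The $O(1/T)$ rate for discounted NPG was obtained in [4], and the proof in [1] adapts that argument. A second route, through the three-point lemma of mirror descent, was developed in [5], [6]; see also [7, Theorem 2.9]. It has recently been used for average-reward MDPs in [8], [9], and it is the most economical earlier argument that we know. The Bellman-operator analyses in [10], [11] address a different regime, namely discounted rewards with adaptive or growing step sizes.

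The ingredients of our proof are known. Lemma 1 is the performance difference formula [12], [13], which we reprove. The expression of the logarithm of the NPG normalizer as a KL divergence, and of the one-step improvement through two KL divergences, can be found for discounted problems in [7], [14]. Time-weighted Lyapunov functions are standard in convex optimization [15]. With the weight fixed at a mismatch coefficient, the one-step inequality that results from our identity appears in [1], and in analogous form in [6], [9]. Our contribution is the observation that, when the weight grows with the iteration count, this one identity is the whole proof.

Section II fixes the notation. Section III gives the algorithm and the proof, and then discusses the mismatch assumption and the earlier proofs. Section IV concludes.

## II. Model and Preliminaries

Consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, transition kernel $\mathbb P$ and rewards $r(s,a)$. Let $\Pi$ be the set of stationary randomized policies. We assume that each $\pi\in\Pi$ induces a Markov chain with a single recurrent class, which includes the irreducible case treated in [1]. Let $d^\pi$ be the stationary distribution of this chain, and write

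$$\mathbb E_\pi[f]=\sum_{s,a}d^\pi(s)\,\pi(a|s)\,f(s,a).$$

Terms of zero weight are omitted from all sums. The average reward is $J^\pi=\mathbb E_\pi[r]$, and $\pi^*$ is a policy that maximizes it.

The advantage function of $\pi$ is

$$A^\pi(s,a)=r(s,a)-J^\pi+\sum_{s'}\mathbb P(s'|s,a)V^\pi(s')-V^\pi(s). \tag{2}$$

The relative value function $V^\pi$ is defined, up to an additive constant, by the Bellman equation [16, Ch. 8]. In this notation that equation reads

$$\sum_a\pi(a|s)A^\pi(s,a)=0\qquad\text{for all } s\in\mathcal S. \tag{3}$$

The KL divergence at state $s$ and the weighted divergence from $\pi^*$ are

$$\mathsf D_s(\pi\|\pi')=\sum_a\pi(a|s)\log\frac{\pi(a|s)}{\pi'(a|s)},\qquad W(\pi)=\sum_s d^{\pi^*}(s)\,\mathsf D_s(\pi^*\|\pi).$$

Applying $\log x\ge 1-1/x$ to each term gives Gibbs' inequality, $\mathsf D_s\ge0$.

## III. Average Reward NPG

The algorithm is the one called Average Reward MDM in [1].

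**Algorithm 1** (Average Reward NPG). Given $\beta>0$ and $\pi_0\in\Pi$, set for $k=0,1,\dots$

$$\pi_{k+1}(a|s)=\frac{\pi_k(a|s)\,e^{\beta A^{\pi_k}(s,a)}}{\sum_{a'}\pi_k(a'|s)\,e^{\beta A^{\pi_k}(s,a')}}. \tag{4}$$

All the iterates have the same support. We take $W(\pi_0)<\infty$, since otherwise $W(\pi_T)=\infty$ as well and the right-hand side of (1) is undefined. Thus $\mathbb E_{\pi^*}$, like each $\mathbb E_{\pi_k}$, involves only pairs $(s,a)$ in this common support.

The following assumption is the one made in [1].

**Assumption 1.** The constant $\Delta=\inf d^\pi(s)/d^{\pi^*}(s)$ is positive, where the infimum is over all $\pi\in\Pi$ and all $s$ with $d^{\pi^*}(s)>0$.

### A. Convergence Analysis of Algorithm 1

**Lemma 1.** *For all $\pi,\pi'\in\Pi$, we have $\mathbb E_\pi[A^{\pi'}]=J^\pi-J^{\pi'}$.*

*Proof.* Apply $\mathbb E_\pi$ to formula (2) for $A^{\pi'}$. The two terms containing $V^{\pi'}$ cancel because $d^\pi$ is stationary. $\square$

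For a constant $c$, define the Lyapunov function

$$\Phi_k=\beta\,(k+c)\,\bigl(J^{\pi^*}-J^{\pi_k}\bigr)+W(\pi_k).$$

**Theorem 2.** *Let Assumption 1 hold, and let $c\ge 1/\Delta-1$. Then $\Phi_k$ is nonincreasing, and for every $T\ge1$,*

$$J^{\pi^*}-J^{\pi_T}\le\frac{W(\pi_0)-W(\pi_T)}{\beta T}+c\,\frac{J^{\pi_T}-J^{\pi_0}}{T}. \tag{5}$$

*The choice $c=1/\Delta$ is the bound (1).*

*Proof.* Fix $k$. Put $\lambda=k+1+c$, and let $u(s,a)=\log\bigl(\pi_{k+1}(a|s)/\pi_k(a|s)\bigr)$ on the common support. By (4), the difference $\beta A^{\pi_k}-u$ does not depend on the action. It therefore equals its mean under $\pi_k(\cdot|s)$, and (3) gives

$$\beta A^{\pi_k}(s,a)-u(s,a)=\mathsf D_s(\pi_k\|\pi_{k+1}). \tag{6}$$

Using in turn the definitions of $\Phi_k$ and $W$, Lemma 1, and (6), we obtain

$$\begin{aligned}
\Phi_k-\Phi_{k+1}
&=\lambda\beta\bigl(J^{\pi_{k+1}}-J^{\pi_k}\bigr)-\beta\bigl(J^{\pi^*}-J^{\pi_k}\bigr)+\mathbb E_{\pi^*}[u]\\
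&=\lambda\,\mathbb E_{\pi_{k+1}}\bigl[\beta A^{\pi_k}\bigr]-\mathbb E_{\pi^*}\bigl[\beta A^{\pi_k}-u\bigr]\\
&=\sum_s\Bigl[\lambda d^{\pi_{k+1}}(s)\,\mathsf D_s(\pi_{k+1}\|\pi_k)+\bigl(\lambda d^{\pi_{k+1}}(s)-d^{\pi^*}(s)\bigr)\,\mathsf D_s(\pi_k\|\pi_{k+1})\Bigr].
\end{aligned} \tag{7}$$

Since $\lambda\ge1/\Delta$, every term of the last sum is nonnegative. Hence $\Phi_T\le\Phi_0$, which is (5) after dividing by $\beta T$ and rearranging. $\square$

The proof is now complete, and it does not depend on the discussions that follow.

### B. Discussion: Assumption 1

The assumption serves only to make the coefficients in (7) nonnegative. So (5) holds, even if $\Delta=0$, for any $c$ such that

$$(k+c)\,d^{\pi_k}(s)\ge d^{\pi^*}(s)\qquad\text{for all } s\in\mathcal S \text{ and } 1\le k\le T.$$

That is, only the iterates matter, and the mismatch ratio of the $k$th iterate may be as large as $k+c$. The optimality of $\pi^*$ was never used, so any comparison policy can take its place, with $W$ and $\Delta$ defined accordingly.

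As a function of $\Delta$ alone, the constant in Theorem 2 cannot be lowered. Related lower bounds for linear rates are given in [9], [10].

**Proposition 3.** *For each $\Delta\in(0,1]$ and each $c<1/\Delta-1$, there are an MDP with mismatch constant $\Delta$, a full-support policy $\pi_0$ and a step size $\beta$ for which (5) fails at $T=1$. Every policy in this MDP induces an irreducible aperiodic chain.*

*Proof.* Choose $p\in(0,1]$ with $2p/(1+p)=\Delta$. Take states $x,y$ and actions $0,1$.

- At $x$, either action leads to $y$ with probability $1/2$. The rewards are $r(x,1)=1$ and $r(x,0)=-1$.
- At $y$, action $1$ leads to $x$ with probability $1/2$, and action $0$ does so with probability $p/2$. Both rewards are zero.

Then $d^\pi(x)=q/(1+q)$, where $q=\pi(1|y)+p\,\pi(0|y)$ ranges over $[p,1]$. Always playing action $1$ is optimal, with $d^{\pi^*}=(1/2,1/2)$ and $J^{\pi^*}=1/2$. The mismatch constant is therefore $\Delta$.

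Let $\pi_0$ be uniform at $x$, let $\pi_0(1|y)=\epsilon\in(0,1)$, and put $\delta=d^{\pi_0}(x)$. The expected reward of $\pi_0$ is zero in both states, so $J^{\pi_0}=0$ and $A^{\pi_0}=r$. The update changes the policy only at $x$, and it gives

$$J^{\pi_1}=\delta\tanh\beta,\qquad W(\pi_0)-W(\pi_1)=\tfrac12\log\bigl(2\pi_1(1|x)\bigr)\le\tfrac12\log2.$$

If (5) held at $T=1$ for all $\beta$ and $\epsilon$, we would have

$$\frac12\le\frac{\log 2}{2\beta}+(1+c)\,\delta\tanh\beta.$$

Let $\beta\to\infty$ and $\epsilon\to0$, so that $\delta\to\Delta/2$. This yields $1\le(1+c)\Delta$, a contradiction. $\square$

### C. Discussion: Comparison with Earlier Proofs

Write $e_k=J^{\pi^*}-J^{\pi_k}$. For any $\lambda\ge1/\Delta$, the computation (7) shows that

$$\lambda e_{k+1}-(\lambda-1)e_k\le\frac{W(\pi_k)-W(\pi_{k+1})}{\beta}. \tag{8}$$

The proof in [1] arrives at (8) with $\lambda=1/\Delta$ for every $k$. When these inequalities are added, the sum $e_0+\dots+e_{T-1}$ is left over. A separate monotonicity lemma, proved with Jensen's and Gibbs' inequalities, is then needed to compare that sum with $Te_T$.

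The three-point route [6], [8], [9] has the same shape. It treats the update as the solution of an optimization problem and applies the three-point lemma twice: at $\pi_k$ to obtain monotonicity, and at $\pi^*$ to bound the sum of the gaps. In return, it covers general Bregman divergences, which we do not consider.

With $\lambda=k+1+c$, both sides of (8) telescope and no sum of gaps is left over. This removes the monotonicity lemma and the passage to the last iterate. Identity (6) removes the estimate of the normalizer and the variational description of the update. Monotonicity becomes a consequence of the theorem: divide $\Phi_{k+1}\le\Phi_k$ by $c$ and let $c\to\infty$.

Apart from Assumption 1, the proof uses only Gibbs' inequality, and that inequality is itself a special case of Theorem 2. To see this, let $p$ and $q$ be positive distributions on $\mathcal A$. Take a single state, with $\pi_0=q$, $r=\log(p/q)$ and $\beta=1$. Then $\Delta=1$ and $\pi_1=p$, and for $c=0$ the assertion $\Phi_1\le\Phi_0$ says exactly that $\sum_a p(a)\log\bigl(p(a)/q(a)\bigr)\ge0$.

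## IV. Conclusion

The $O(1/T)$ bound of Murthy and Srikant follows, for every step size and with all of its terms, from the drift identity (7). The identity uses only the Bellman equation, stationarity and the logarithm of the update rule. It also gives the best constant that depends on $\Delta$ alone, and it shows that the distribution mismatch needs to be controlled only along the iterates.

## References

[1] Y. Murthy and R. Srikant, "On the convergence of natural policy gradient and mirror descent-like policy methods for average-reward MDPs," in *62nd IEEE Conference on Decision and Control (CDC)*, 2023.

[2] S. M. Kakade, "A natural policy gradient," *Advances in Neural Information Processing Systems*, vol. 14, 2001.

[3] E. Even-Dar, S. M. Kakade, and Y. Mansour, "Online Markov decision processes," *Mathematics of Operations Research*, vol. 34, no. 3, pp. 726–736, 2009.

[4] A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan, "On the theory of policy gradient methods: Optimality, approximation, and distribution shift," *Journal of Machine Learning Research*, vol. 22, 2021.

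[5] G. Lan, "Policy mirror descent for reinforcement learning: Linear convergence, new sampling complexity, and generalized problem classes," *Mathematical Programming*, vol. 198, no. 1, pp. 1059–1106, 2023.

[6] L. Xiao, "On the convergence rates of policy gradient methods," arXiv:2201.07443, 2022.

[7] J. Liu, W. Li, and K. Wei, "Elementary analysis of policy gradient methods," arXiv:2404.03372, 2024.

[8] J. Lee and E. K. Ryu, "Policy gradient algorithms in average-reward multichain MDPs," arXiv:2602.18003, 2026.

[9] E. Arda and A. Eryilmaz, "Sharp convergence and sample complexity of policy mirror descent for average-reward MDPs," arXiv:2610.04117, 2026.

[10] E. Johnson, C. Pike-Burke, and P. Rebeschini, "Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes," arXiv:2302.11381, 2023.

[11] P. Nanda and Z. Chen, "Natural policy gradient as doubly smoothed policy iteration: A Bellman-operator framework," arXiv:2605.10671, 2026.

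[12] X.-R. Cao, "Single sample path-based optimization of Markov chains," *Journal of Optimization Theory and Applications*, vol. 100, pp. 527–548, 1999.

[13] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," in *International Conference on Machine Learning*, 2002.

[14] S. Cen, C. Cheng, Y. Chen, Y. Wei, and Y. Chi, "Fast global convergence of natural policy gradient methods with entropy regularization," *Operations Research*, vol. 70, no. 4, pp. 2563–2578, 2022.

[15] N. Bansal and A. Gupta, "Potential-function proofs for gradient methods," *Theory of Computing*, vol. 15, no. 4, pp. 1–32, 2019.

[16] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. John Wiley & Sons, 1994.
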